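# Partially Informed Stochastic Optimization via Matched Smoothing: Sharp Trade-offs between Evaluations, Gradients and Deployments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an $L$-smooth nonconvex function on $\mathbb R^d$ when one component of the gradient can be sampled and the residual is visible only through independently noisy function values. For an $L_v$-Lipschitz residual, Chayti, Mirrokni and Jaggi reach an $\varepsilon$-stationary point with $O(d^2L^2L_v\varepsilon^{-6})$ evaluations. We reduce this leading term to $O(d^2L_v^3\varepsilon^{-6})$, and to $O(d^2\varepsilon^{-3-3/p})$ when the residual alone is smooth of order $p$. We then determine, in high dimension, the minimax number of evaluations as a function of two other budgets: known-component samples and deployments. Below the sample budget of stochastic gradient descent, the known component gives no gain. Above it, the number of evaluations is inversely proportional to the binding budget until it reaches the rates above. The bounds match up to constants on the two plateaus and up to one logarithm between them.

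## 1 Introduction

Consider an objective $F:\mathbb R^d\to\mathbb R$, $d\ge2$, with
$$\nabla F(x)=g(x)+v(x).\tag{1}$$
The *known component* $g$ can be sampled. The *residual* $v$ has to be learned from noisy values of $F$. In performative prediction, $g$ is the loss gradient on the current population and $v$ is the effect of the population's response. In bilevel problems, $g$ is the leader's partial gradient and $v$ is the effect of the followers' response.

An algorithm spends three resources: $N_F$ function evaluations, $N_K$ known-component samples, and $N_D$ *deployments*, meaning distinct query points.

**Prior approaches and this work.** Methods that ignore $g$ use $O(d^2L^3\varepsilon^{-6})$ evaluations, or $O(d^2\varepsilon^{-9/2})$ if $F$ has a Lipschitz Hessian [12, 14]. Chayti, Mirrokni and Jaggi [8] formulated the model (1), with $g=\gamma g_{\mathrm K}$ for a weight $\gamma$. Their method PISO replaces one factor $L$ by the residual's constant $L_v$. The other two factors come from finite-difference bias and remain. Their analysis gives no lower bound and leaves open whether $O(d\varepsilon^{-2})$ deployments can be reached without extra evaluations. We remove both remaining factors and determine what their removal costs in the other resources.

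**Contributions.**

- We give a method whose leading evaluation count involves only the smoothness of the residual (Theorem 2). It gains a factor $(L/L_v)^2$ over PISO and does not depend on $\|v(x_0)\|$. A smoother residual improves the exponent of $\varepsilon$ even when $F$ has no Hessian.
- We prove lower bounds that couple the three resources, for all randomized adaptive algorithms (Theorem 3). They determine the high-dimensional trade-off up to a logarithm (Theorem 4).
- We answer the deployment question of [8] positively (§3.2).

## 2 From residual tracking to matched smoothing

**Setting and notation.** An integer $p\ge1$ denotes the smoothness order of $v$, and $M$ the corresponding constant (Assumption 1 below). For $p=1$, $M=L_v$. The initial gap is at most $\Delta$, and the two oracles have variances at most $\sigma_F^2$ and $\sigma_K^2$. Positive constants $c,C$ depend only on $p$. Put
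$$T=\frac{L\Delta}{\varepsilon^2},\qquad \kappa=\frac L\varepsilon\Big(\frac\varepsilon M\Big)^{1/p},\qquad S_F=\frac{d^2\sigma_F^2L^2}{\varepsilon^4},\qquad S_K=1+\frac{\sigma_K^2}{\varepsilon^2}.$$
Here $T$ is the iteration count of gradient descent, and $S_F,S_K$ are the sampling costs of one $\varepsilon$-accurate estimate from each oracle. The ratio $\kappa$ compares the length scales of $v$ and $\nabla F$. For $p=1$ it equals $L/L_v$.

**Where the bias comes from.** A spherical two-point gradient estimate of radius $t$ has mean $\mathbb E\nabla F(x+tw)$, with $w$ uniform in the unit ball. Subtracting $g(x)$ leaves an estimate of $v(x)$ with bias up to $Lt$. Subtracting $g(x+tw)$ gives mean exactly $\mathbb Ev(x+tw)$, so the roughness of $g$ affects only the variance.

**The measurement.** Given a radius $\tau$ and a tolerance $\delta$, set
$$B=\Big\lceil\frac{L^2\tau^2}{\delta^2}\Big\rceil,\qquad b_F=1+\Big\lfloor\frac{d\sigma_F^2}{B\tau^2\delta^2}\Big\rfloor,\qquad b_K=1+\Big\lfloor\frac{\sigma_K^2}{B\delta^2}\Big\rfloor .$$
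Let $\widehat F$ and $\widehat g$ average $b_F$ and $b_K$ oracle calls. For a uniformly random orthonormal basis $(e_i)$ and an independent $w$, define
$$Y_t=\sum_{i=1}^d\frac{\widehat F(x+te_i)-\widehat F(x-te_i)}{2t}\,e_i-\widehat g(x+tw).$$
With $\bar Y_t$ the average of $B$ independent copies, drawn afresh for each radius, the measurement is
$$\mathsf R(x,\tau,\delta)=\sum_{j=1}^p(-1)^{j-1}\binom pj\bar Y_{j\tau}.$$

**Lemma 1 (Measurement).** *Under Assumptions 1–2, $\mathsf R=\mathsf R(x,\tau,\delta)$ satisfies*
$$\|\mathbb E\mathsf R-v(x)\|\le M\tau^p,\qquad \mathbb E\|\mathsf R-\mathbb E\mathsf R\|^2\le C\delta^2.$$
*It uses at most $C(dB+d^2\sigma_F^2/(\tau\delta)^2)$ evaluations, $C(B+\sigma_K^2/\delta^2)$ known-component samples and $CdB$ deployments.*

**Algorithm 1** (radius parameter $r\in[1,\kappa]$). Let $\alpha\in(0,1]$ be a small constant depending on $p$. Set
$$\delta=\alpha\varepsilon,\qquad s=\delta/L,\qquad \tau=rs,\qquad J=\lceil\kappa\rceil,\qquad I=2\lceil T/\alpha^2\rceil .$$
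Let $P_0,\dots,P_{p-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,p-1$, and let $c_i=P_i(1/J)-P_i(0)$. For $k=0,\dots,I-1$:

1. If $J$ divides $k$, *refresh*: $\hat v_k=\mathsf R(x_k,\tau,\delta)$.
2. Otherwise *transport*:
$$\hat v_k=\hat v_{k-1}+\sum_{i=0}^{p-1}c_i\,\mathsf R\big(x_{k-1}+iJ(x_k-x_{k-1}),\ \tau,\ \sqrt J\delta\big).$$
 For $p=1$ we have $c_0=0$, and no measurement is made.
3. Let $G_k$ be $\hat v_k$ plus the average of $1+\lfloor\sigma_K^2/\delta^2\rfloor$ samples of $g(x_k)$.
4. Set $x_{k+1}=x_k-sG_k/\|G_k\|$, with $0/0=0$.

Return $\hat x$, drawn uniformly from the $I/2$ iterates with smallest $\|G_k\|$.

**The role of the radius.** Enlarging the radius by a factor $r$ divides the cost of value noise by $r^2$. It also multiplies by $r^2$ the number of locations needed to average out the variation of $g$ and $\nabla F$. Our lower bounds show that this exchange is intrinsic.

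## 3 Convergence

**Assumption 1 (Smoothness).** $F(x_0)-\inf F\le\Delta$. The maps $\nabla F$ and $g$ are $L$-Lipschitz. The derivative $\nabla^{p-1}v$ is $M$-Lipschitz in operator norm.

The field $g$ need not be a gradient. For $p=1$ and $L_v\le L$, the condition on $g$ follows from the others after doubling $L$. Our $L_v$ is a global constant, whereas [8] also allows one measured along the trajectory.

**Assumption 2 (Oracles).** Each call uses fresh randomness. A value call at $x$ has mean $F(x)$ and variance at most $\sigma_F^2$. A known-component call has mean $g(x)$ and mean squared error at most $\sigma_K^2$.

A triple $(N_F,N_K,N_D)$ is *feasible* if some randomized algorithm, knowing the parameters, respects these budgets and achieves $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$ on every such instance. Queries and outputs may lie anywhere in $\mathbb R^d$.

**Theorem 2 (Upper bound).** *Let $1\le r\le\kappa\le T$ and $\iota=\mathbf 1\{p\ge2\}$. Algorithm 1 achieves $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$ with*
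$$N_F\le C\Big[\frac T\kappa\Big(\frac{S_F}{r^2}+dr^2\Big)+\iota dT\Big],\quad N_K\le C\Big[S_KT+\frac{r^2T}\kappa\Big],\quad N_D\le C\Big[T+\frac{dr^2T}\kappa+\iota dT\Big].$$
*In particular, $r=\kappa$ gives*
$$N_F\le C\Big[\frac{d^2\sigma_F^2\Delta M^{3/p}}{\varepsilon^{3+3/p}}+\frac{dL^2\Delta}{M^{1/p}\varepsilon^{3-1/p}}\Big].$$

The table compares leading terms as $\varepsilon\to0$. It omits the dependence of PISO on $\|v(x_0)\|$ and that of [14] on a Lipschitz constant of $F$.

| Method | Additional smoothness | Evaluations divided by $d^2\sigma_F^2\Delta$ |
|---|---|---|
| Black box [12, 14] | none | $L^3\varepsilon^{-6}$ |
| PISO [8] | $v$ is $L_v$-Lipschitz | $L^2L_v\varepsilon^{-6}$ |
| PISO [8] | also $\nabla^2F$ is $Q$-Lipschitz | $QL_v\varepsilon^{-5}$ |
| Black box [14] | $\nabla^2F$ is $Q$-Lipschitz | $Q^{3/2}\varepsilon^{-9/2}$ |
| **Theorem 2** | $v$ is $L_v$-Lipschitz | $L_v^3\varepsilon^{-6}$ |
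| **Theorem 2** | $\nabla^{p-1}v$ is $M$-Lipschitz | $M^{3/p}\varepsilon^{-3-3/p}$ |

Taking $g=0$ and $p=2$ recovers the fourth row. The third row equals $(L_v^3\varepsilon^{-6})^{1/3}(Q^{3/2}\varepsilon^{-9/2})^{2/3}$, so it is never smaller than both of these cases of Theorem 2.

### 3.1 Budget regimes and complexity

**Theorem 3 (Lower bounds).** *Let $\sigma_F>0$, $1\le\kappa\le cT$ and $d\ge C\kappa T\log(T+N_F+N_K)$. Every feasible triple satisfies the following, for each $r\in[1,\kappa]$ and $\Lambda=\log(e\kappa/r)$:*
$$\begin{aligned}
&\text{(a)}\quad \frac{N_F}{S_F}+\frac{N_K}{S_K}\ge cT,
&&\text{(b)}\quad \frac{\kappa^2N_F}{S_F}\ge \frac{cT}\kappa,\\
&\text{(c)}\quad \frac{r^2N_F}{S_F}+\frac{\Lambda(N_K+T/\kappa)}{r^2}\ge\frac{cT}\kappa,\qquad
&&\text{(d)}\quad \frac{r^2N_F}{S_F}+\frac{\Lambda N_D}{dr^2}+\frac{N_K}d\ge\frac{cT}\kappa .
\end{aligned}$$

The hard instance is a chain in which each link opens only after a hidden vector is located. For (c) and (d), this vector determines the residual, and a smooth Gaussian field is added to the known part. We show that the field can imitate a change in the residual without affecting any answer of the known-component oracle, even when that oracle is exact.

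Let $N_F^\star(N_K,N_D)$ be the least feasible number of evaluations.

**Theorem 4 (Main).** *Let $\sigma_F>0$ and $1\le\kappa\le cT$, and suppose*
$$d\ge C\kappa T\log(T+S_F+N_K),\qquad S_F\ge d\kappa^4,\qquad d\ge C\kappa N_K/T.\tag{2}$$
*The last condition can be dropped when $N_D=\infty$.*

*(i) If $N_K\le cS_KT$ and $N_D\ge CdT$, then $cS_FT\le N_F^\star\le CS_FT$.*

*(ii) If $N_K\ge CS_KT$ and $N_D\ge CdT(\kappa^{-1}+\iota)$, then*
$$c\,\frac{S_FT}{\kappa^3}\,\frac{\lambda}{\log(e\lambda)}\ \le\ N_F^\star\ \le\ C\,\frac{S_FT}{\kappa^3}\,\lambda,\qquad \lambda=\max\Big\{1,\ \frac{\kappa T}{N_K},\ \frac{d\kappa T}{N_D}\Big\}.$$

With $N_K$ and the problem parameters fixed, (2) holds for all sufficiently large $d$.

For example, take $p=2$, an exact known component, unrestricted deployments, and $L,M,\Delta,\sigma_F$ of order one. Theorem 4 gives three regimes:

| Known-component budget | Minimax evaluations |
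|---|---|
| $N_K\le c\varepsilon^{-2}$ | $\Theta(d^2\varepsilon^{-6})$ |
| $C\varepsilon^{-2}\le N_K\le\varepsilon^{-5/2}$ | $\widetilde\Theta(d^2\varepsilon^{-7}/N_K)$ |
| $N_K\ge\varepsilon^{-5/2}$ | $\Theta(d^2\varepsilon^{-9/2})$ |

### 3.2 Deployments, and how the radius controls them

Let $p=1$. At $r=1$, Theorem 2 gives the leading evaluation count $d^2\sigma_F^2L^2L_v\Delta\varepsilon^{-6}$ of PISO with only $O((dL_v+L)\Delta\varepsilon^{-2})$ deployments and a dimension-free $N_K$. The analysis in [8] needs either order $d^2\varepsilon^{-2}$ deployments or order $d^3\varepsilon^{-6}$ evaluations. Appendix B also proves, for spherical probes, the second-moment bound that [8] leaves open.

Further gains have a price. In the range of Theorem 4(ii), PISO's evaluation count is optimal up to a logarithm when $N_D\asymp dL_v\Delta\varepsilon^{-2}$. Attaining the $L_v^3$ rate requires
$$N_D\ge c\,\frac{dL^2\Delta}{L_v\varepsilon^2}\qquad\text{and}\qquad N_K\ge c\,\frac{L^2\Delta}{L_v\varepsilon^2}.$$
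These are, up to constants, the two terms that Algorithm 1 pays for choosing $r=\kappa$.

## 4 Related work

**Methods that use a known component.** The model, residual tracking and the deployment count come from [8]. Periodically correcting an auxiliary gradient is studied in [7], where the correction uses first-order access to the objective.

**Zeroth-order estimation.** Algorithm 1 combines several established devices: the ball identity [11], orthogonal probes [10, 13], concentration and Poincaré inequalities for the variance [2, 17], and bias cancellation across radii [15, 20]. Normalized steps with extrapolated queries appear in [9]. Our transport step is a finite-difference version of the Hessian-vector tracking in [4]. The added ingredient is to smooth $g$ and $\nabla F$ with the same measure, so that all bias terms involve only $v$.

**Lower bounds.** Randomly rotated chains follow [3, 6], and the $d^2$ cost of locating a vector from noisy values goes back to [16]. Parts (a) and (b) combine these mechanisms and fix the two plateaus. The closest construction is that of Xia and Yuan [19]. They use separate chain and workspace variables, gates and stagewise simulation to prove $\Omega(d\varepsilon^{-4})$ for reusable samples, with Gaussian feature noise. Our chain has the same architecture. Their model has no known component and no counterpart of (c) or (d). The first construction in Lemma 5 adapts the idea behind Vybíral's variant of the Schur product theorem [18].

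## 5 Conclusion

With enough known-component samples and deployments, the residual alone determines the leading cost in function evaluations. Theorem 4 quantifies the loss when either budget is smaller.

The logarithm between the plateaus remains open. So do the trade-off in low dimension and the deployment trade-off when $N_K$ exceeds order $dT/\kappa$. Algorithm 1 probes in batches of at least $d$ directions, while PISO uses one per update. The lower bounds concern the two oracles of Assumption 2 and need not apply when raw data reveal more. We report no experiments.

## References

1. R. Adler, J. Taylor. *Random Fields and Geometry*. Springer, 2007.
2. A. Akhavan, E. Chzhen, M. Pontil, A. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. arXiv:2306.02159.
3. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
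4. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. COLT, 2020.
5. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
6. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
7. E. M. Chayti, S. P. Karimireddy. Optimization with access to auxiliary information. *TMLR*, 2024.
8. E. M. Chayti, A. Mirrokni, M. Jaggi. Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871.
9. A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.
10. Y. Feng, T. Wang. Stochastic zeroth order gradient and Hessian estimators: variance reduction and refined bias bounds. arXiv:2205.14737.
11. A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
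12. Y. Hikima, A. Takeda. Zeroth-order gradient estimators for stochastic problems with decision-dependent distributions. arXiv:2510.24929.
13. D. Kozak, C. Molinari, L. Rosasco, L. Tenorio, S. Villa. Zeroth order optimization with orthogonal random directions. arXiv:2107.03941.
14. C. Liu, Z. Wan, H. Ye, J. C. S. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549.
15. B. Polyak, A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*, 1990.
16. O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.
17. O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.
18. J. Vybíral. A variant of Schur's product theorem and its applications. arXiv:1909.11726.
19. Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
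20. H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.

## A Overview of the appendix and standard tools

Appendices B and C prove the upper bound. Appendix D constructs the Gaussian field and Appendix E the hard instance. Appendix F bounds the cost of one link. Appendices G and H prove Theorems 3 and 4. We use the following standard facts.

**(T1) Sphere.** Let $e$ and $w$ be uniform on the unit sphere and in the unit ball of $\mathbb R^d$. For $f\in C^1$ and $u\neq0$,
$$\tfrac dt\mathbb E[f(x+te)e]=\mathbb E\nabla f(x+tw),\quad \operatorname{Var}f(e)\le\frac{\mathbb E\|\nabla f(e)\|^2}{d-1},\quad \mathbb P(|\langle e,u\rangle|\ge1)\le2\exp\Big(-\frac d{2\|u\|^2}\Big).$$
These are the ball identity [11], the Poincaré inequality and the cap bound [5].

**(T2) Gaussian suprema** (Dudley and Borell–TIS [1]). Let a continuous centred Gaussian process have variances at most $s^2$ and covering numbers $\mathcal N(u)$ in its canonical metric. With probability at least $1-e^{-m}$, its absolute value is everywhere at most $C\int_0^{2s}\sqrt{\log(2\mathcal N(u))}\,du+s\sqrt{2m}$.

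**(T3) Isonormal processes.** Let $\mathcal W$ be the centred Gaussian process on a Hilbert space with covariance $\langle h,h'\rangle$. Given its values on a finite-dimensional subspace $\mathcal O$, it remains Gaussian, and $\mathcal W(h)$ has variance $\operatorname{dist}(h,\mathcal O)^2$. If $\Psi$ is a smooth map from $\mathbb R^m$ into the space, then $\mathcal W(\Psi(\cdot))$ has a smooth version, and differentiation commutes with $\mathcal W$.

By polarization, it suffices, up to constants, to bound derivative tensors on a repeated unit vector.

## B The measurement

*Proof of Lemma 1.* By (T1), $\mathbb EY_t=\mathbb Ev(x+tw)$. Therefore
$$v(x)-\mathbb E\mathsf R=\mathbb E\sum_{j=0}^p(-1)^j\binom pjv(x+j\tau w).$$
Up to sign, the sum is a $p$-th finite difference with step $\tau w$. Its norm is at most $M\tau^p$.

For the variance, let
$$b(e)=\frac{F(x+te)-F(x-te)}{2t}-\langle\nabla F(x),e\rangle .$$
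This function is odd. Its gradient $\frac12(\nabla F(x+te)+\nabla F(x-te))-\nabla F(x)$ has norm at most $Lt$ on the sphere. Hence
$$\mathbb E\,b(e)^2\le L^2t^2/(d-1).\tag{3}$$
Without oracle noise, the sum in $Y_t$ equals $\nabla F(x)+\sum_ib(e_i)e_i$, so its variance is at most $2L^2t^2$. The variance of $g(x+tw)$ is at most $L^2t^2$. For $\tau\le t\le p\tau$ we obtain
$$\mathbb E\|Y_t-\mathbb EY_t\|^2\le3L^2t^2+\frac{d\sigma_F^2}{2t^2b_F}+\frac{\sigma_K^2}{b_K}\le5p^2B\delta^2 .$$
Averaging $B$ copies and combining the $p$ radii gives the variance bound. The three counts are $2dpBb_F$, $pBb_K$ and at most $(2d+1)pB$. ∎

In the notation of [8], spherical probes have $t=\sqrt d\,\mu$ and $\Sigma_b^2=d^2\,\mathbb Eb(e)^2$. Thus (3) gives $\Sigma_b^2\le2L^2\mu^2d^2$.

## C Proof of Theorem 2

The constants in Steps 1 and 2 do not depend on $\alpha$.

*Step 1: tracking.* Since $\tau\le Js\le2\alpha(\varepsilon/M)^{1/p}$, we have
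$$M\tau^p\le M(Js)^p\le2^p\delta .$$
By Lemma 1, the error $\hat v_k-v(x_k)$ after a refresh has $L^2$ norm at most $C\delta$.

At a transport step, condition on the history through $x_k$ and put $f(t)=v(x_{k-1}+tJ(x_k-x_{k-1}))$. The derivative $f^{(p-1)}$ is $M(Js)^p$-Lipschitz. Interpolation at $0,\dots,p-1$ is exact at $0$, so the interpolation remainder gives
$$\Big\|\sum_ic_if(i)-\big(v(x_k)-v(x_{k-1})\big)\Big\|\le\frac{M(Js)^p}{p!}\prod_{i=0}^{p-1}\Big|\frac1J-i\Big|\le\frac{C\delta}J .$$
Also $\sum_i|c_i|\le C/J$. By Lemma 1, the increment of the tracking error has conditional mean of norm at most $C\delta/J$ and conditional variance at most $C\delta^2/J$. There are fewer than $J$ increments between refreshes, and their centred parts are orthogonal. Including the noise in line 3 of the algorithm, the error $\epsilon_k=\|G_k-\nabla F(x_k)\|$ satisfies $\mathbb E\epsilon_k^2\le C\delta^2$ for every $k$.

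*Step 2: descent.* Smoothness gives
$$F(x_{k+1})\le F(x_k)-s\|G_k\|+s\epsilon_k+Ls^2/2 .$$
With $\bar\epsilon^2=I^{-1}\sum_k\epsilon_k^2$, summation yields
$$\frac1I\sum_k\|G_k\|\le\frac\Delta{sI}+\frac{Ls}2+\bar\epsilon\le\delta+\bar\epsilon .$$
The returned index $\hat k$ therefore has $\|G_{\hat k}\|\le2(\delta+\bar\epsilon)$. Given the run, $\epsilon_{\hat k}^2$ has mean at most $2\bar\epsilon^2$. Hence $\mathbb E\|\nabla F(\hat x)\|^2\le C\alpha^2\varepsilon^2$, which is at most $\varepsilon^2$ for small $\alpha$.

*Step 3: counting.* There are at most $CT/\kappa$ refreshes, each with $B=\lceil r^2\rceil$. Each uses at most $C(dr^2+S_F/r^2)$ evaluations, $C(r^2+S_K)$ known-component samples and $Cdr^2$ deployments.

For $p\ge2$ there are also at most $CT$ transport measurements, each with $B\le1+r^2/\kappa$. Each costs at most $C/\kappa$ times the refresh bounds, plus $Cd$ evaluations, $C$ known-component samples and $Cd$ deployments.

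Line 3 adds $CS_KT$ known-component samples and $CT$ deployments. Summing proves the theorem. ∎

## D The Gaussian field

Let $m=\lfloor d/2\rfloor$. For $y\in\mathbb R^m$ define
$$\mathsf k(y)=e^{-\|y\|^2/2}\bigoplus_{j\ge0}\frac{y^{\otimes j}}{\sqrt{j!}}\in\mathcal K:=\bigoplus_{j\ge0}(\mathbb R^m)^{\otimes j},\qquad \Gamma(y)=\mathsf k(y)\otimes\mathsf k(y).$$
Then $\langle\mathsf k(y),\mathsf k(y')\rangle=e^{-\|y-y'\|^2/2}$. Along any unit-speed line, $\Gamma$ has kernel $e^{-(t-t')^2}$. Its derivatives of each order are therefore bounded independently of $y$ and $m$.

Let $\mathcal H=L^2([1,\infty);\mathcal K\otimes\mathcal K)$ and define $\Psi:\mathbb R^m\to\mathcal H$ by
$$\Psi(y)(\rho)=\rho\big(\Gamma(y/\rho)-\Gamma(0)-\nabla\Gamma(0)[y/\rho]\big).$$
Since $\int_1^\infty\rho^{2-2j}d\rho\le1$ for $j\ge2$, the map $\Psi$ is smooth, and its derivatives of each order $j\ge2$ have dimension-free bounds. Let $\zeta=\mathcal W(\Psi(\cdot))$ as in (T3). Then $\zeta(0)=0$ and $\nabla\zeta(0)=0$.

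Fix $R'\ge1$. The process $\nabla^2\zeta(y)[e,e]$, indexed by $\|y\|\le R'$ and $\|e\|=1$, has bounded variance. Its canonical metric is at most $C(\|y-y'\|+\|e-e'\|)$, so its covering numbers are at most $(1+CR'/u)^{2m}$. By (T2), with probability at least $1-e^{-m}$,
$$\sup_{\|y\|\le R'}\|\nabla^2\zeta(y)\|\le C\sqrt{m\log(eR')}.\tag{4}$$

In the next lemma, $X$ will hold the known-component queries and $Y$ the value queries.

**Lemma 5 (Imitating a linear function).** *Let $X,Y\subset\mathbb R^m$ be finite, with $0\in X$. Let $E=X^\perp$ have orthonormal basis $(\beta_i)$, and write $y_E$ for the projection of $y$ onto $E$. There is a linear map $E\ni\beta\mapsto h_\beta\in\mathcal H$ with*
$$\sum_i\|h_{\beta_i}\|^2\le\min\{m|X|,\ 8|Y|\}$$
*such that $\phi_\beta=\langle h_\beta,\Psi(\cdot)\rangle$ and $\nabla\phi_\beta$ vanish on $X$, and for $y\in Y$,*
$$\phi_\beta(y)=\langle\beta,y\rangle(1-\psi(y)),\qquad0\le\psi(y)\le e^{-\|y_E\|^2/4},$$
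*where $\psi$ does not depend on $\beta$.*

*Proof.* We give one construction for each term of the minimum. Orthonormal bases are chosen by Gram–Schmidt, so they depend measurably on the scale $\rho$.

*Cost $m|X|$.* Let $\mathsf e_j=\sum_{x\in X}c_{jx}\mathsf k(x)$ be an orthonormal basis of the span of $\mathsf k(X)$, and put $\psi_X(y)=\sum_j\langle\mathsf e_j,\mathsf k(y)\rangle^2$. Then $0\le\psi_X\le1$, and $\psi_X=1$ on $X$. Since $X\perp E$,
$$\psi_X(y)=e^{-\|y_E\|^2}\psi_X(y-y_E)\le e^{-\|y_E\|^2}.$$
For $\beta\in E$ and $x,x'\in X$, differentiating the kernel gives
$$\langle\partial_\beta\mathsf k(x),\mathsf k(y)\rangle=\langle\beta,y\rangle\langle\mathsf k(x),\mathsf k(y)\rangle,\qquad\langle\partial_\beta\mathsf k(x),\partial_\beta\mathsf k(x')\rangle=\|\beta\|^2\langle\mathsf k(x),\mathsf k(x')\rangle .$$
Hence $\mathsf A_\beta=\sum_j\mathsf e_j\otimes\sum_xc_{jx}\partial_\beta\mathsf k(x)$ satisfies
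$$\|\mathsf A_\beta\|^2\le|X|\,\|\beta\|^2,\qquad\langle\mathsf A_\beta,\Gamma(y)\rangle=\langle\beta,y\rangle\psi_X(y).$$
The first-order Taylor polynomial of the last function at $0$ is $\langle\beta,y\rangle$.

Let $\mathsf A^\rho_\beta$ be this tensor for the set $X/\rho$, and take $h_\beta(\rho)=-\mathsf A_\beta^\rho\mathbf 1\{\rho\le2\}$. The total cost is at most $m|X|$, and for all $y$,
$$\phi_\beta(y)=\langle\beta,y\rangle\Big(1-\int_1^2\psi_{X/\rho}(y/\rho)\,d\rho\Big).$$
The integral is at most $e^{-\|y_E\|^2/4}$. Both factors vanish on $X$, so the gradient vanishes there too.

*Cost $8|Y|$.* Put $t=\|y_E\|$ and
$$\mathsf b(y)=e^{-t^2/2}\,y_E\otimes\mathsf k(y-y_E)\in\mathcal B:=E\otimes\mathcal K .$$
The map $y\mapsto\mathsf k(y_E)\otimes\mathsf k(y-y_E)$ has the same kernel as $\mathsf k$, so it is the image of $\mathsf k$ under a partial isometry. Projecting its first factor onto degrees one and two gives linear contractions $U_1,U_2$ with
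$$U_1\mathsf k(y)=\mathsf b(y),\qquad U_2\mathsf k(y)=2^{-1/2}\,y_E\otimes\mathsf b(y).$$
Let $\Pi$ be the orthogonal projection of $E\otimes\mathcal B$ onto the span of $\{y_E\otimes\mathsf b(y):y\in Y\}$, and let $J_\beta u=\beta\otimes u$ for $u\in\mathcal B$. Identify $\mathcal K\otimes\mathcal K$ with the Hilbert–Schmidt operators and set $\mathsf A_\beta=\sqrt2\,U_1^*J_\beta^*\Pi U_2$. Since $\sum_iJ_{\beta_i}J_{\beta_i}^*$ is the identity,
$$\sum_i\|\mathsf A_{\beta_i}\|^2\le2\operatorname{tr}\Pi\le2|Y|.$$
Moreover,
$$\langle\mathsf A_\beta,\Gamma(y)\rangle=\big\langle\beta\otimes\mathsf b(y),\ \Pi(y_E\otimes\mathsf b(y))\big\rangle .$$
On $Y$ this equals $\langle\beta,y\rangle t^2e^{-t^2}$. Everywhere it is at most $\|\beta\|t^3$ in absolute value, so its first-order Taylor polynomial at $0$ vanishes.

Let $\mathsf A_\beta^\rho$ be this operator for $Y/\rho$, and take $h_\beta(\rho)=2\mathsf A^\rho_\beta/\rho$. The total cost is at most $2|Y|\int_1^\infty4\rho^{-2}d\rho=8|Y|$. Everywhere $|\phi_\beta(y)|\le\|\beta\|t^3$, so $\phi_\beta$ and its gradient vanish on $X$. On $Y$,
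$$\phi_\beta(y)=\langle\beta,y\rangle\int_1^\infty\frac{2t^2}{\rho^3}e^{-t^2/\rho^2}d\rho=\langle\beta,y\rangle\big(1-e^{-t^2}\big).\qquad∎$$

## E The hard instance

Fix an even smooth $\chi:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,1]$, vanishes on $[2,\infty)$ and has $|\chi'|\le2$. Write $\chi_s(y)=\chi(\|y\|/s)$.

Let $A=400$, and let $\ell_0\ge8A^2$ be a large constant fixed in Lemma 6. For part (a) of Theorem 3 take $\ell=\ell_0$. For the other parts take $\ell=\ell_0\kappa$. In parts (a) and (b), set $r=\kappa$. For a chain length $n$, draw independently:

- a uniformly random orthonormal family $u_1,\dots,u_n$ in $\mathbb R^{d-m}$;
- *keys* $a_1,\dots,a_n\sim\mathcal N(0,A^2I_m/m)$;
- fields $Z_k(y)=\eta r^2\zeta_k(y/r)$, where the $\zeta_k$ are independent copies of $\zeta$ and $\eta=c_0/\sqrt{m\Lambda}$.

Let $\mathcal G$ be the event that, for all $k$ and all $j\ne k$,
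$$\|a_k\|\le2A,\qquad\|a_j-a_k\|>48,\qquad\sup_{\|y\|\le2\ell}\|\nabla^2Z_k(y)\|\le\tfrac1{10}.$$
For a small constant $c_0$, chosen after $\ell_0$, (4) and chi-square tail bounds give $\mathbb P(\mathcal G^c)\le Cn^2e^{-cm}$.

Write $x=(z,y)\in\mathbb R^{d-m}\times\mathbb R^m$, take $x_0=0$, and put $R=100\ell\sqrt n$. Define
$$t_k=\langle u_k,\chi_R(z)z\rangle,\qquad\varphi_k=\tfrac\pi2\chi(t_k/\ell),\qquad q_k=\sin^2\varphi_k\prod_{j<k}\cos^2\varphi_j,$$
$$\theta_k(y)=\chi_{12}(y-a_k),\qquad\omega=\chi_\ell-\chi_{\ell_0}.$$
The weights $q_k$ are nonnegative and sum to at most one. The objective is $F=K+V$, where
$$H=\frac{\|z\|^2}{2\ell}+\frac{\|y\|^2}2-3\sum_kt_k\big(1-\chi(t_k)\big)-3\sum_kt_k\chi(t_k)\theta_k(y),$$
$$K=H+\sum_kq_k\,\omega(y)Z_k(y),\qquad V=-\sum_kq_k\,\chi_\ell(y)\langle a_k,y\rangle .$$

**Lemma 6 (Geometry).** *On $\mathcal G$, for a constant $C_0\ge1$:*

1. *$\|\nabla^2F\|\le C_0$, $\|\nabla^2K\|\le C_0$ and $\|\nabla^{p+1}V\|\le C_0\ell^{-p}$.*
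2. *$F(0)-\inf F\le5\ell n$.*
3. *If $\|\nabla F(x)\|\le\frac12$, then $t_k\ge2\ell$ for every $k$.*

*Proof.* (1) The map $z\mapsto\chi_R(z)z$ has norm at most $2R$, first derivative at most $5$, and $j$-th derivative at most $CR^{1-j}$. Hence $z\mapsto(\varphi_k)_k$ has $j$-th derivative at most $C\ell^{-j}$ for $1\le j\le p+1$.

Consider the unit vector $\xi(\varphi)=\bigotimes_k(\cos\varphi_k,\sin\varphi_k)$. For a vector $\varsigma$ of independent uniform signs, $\langle\xi(\varphi),\xi(\varphi')\rangle=\mathbb E\cos\langle\varsigma,\varphi-\varphi'\rangle$. Its $j$-th derivative along a unit vector $e$ thus has squared norm $\mathbb E\langle\varsigma,e\rangle^{2j}\le C$, by Khintchine's inequality.

The weight $q_k$ is the squared norm of the projection of $\xi$ onto the coordinates whose first sine occurs in position $k$. These projections are mutually orthogonal. The chain rule, Leibniz's rule and Cauchy–Schwarz give, for unit $e$,
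$$\sum_k|\partial_e^jq_k(z)|\le C\ell^{-j},\qquad0\le j\le p+1,\tag{5}$$
with $C$ independent of $\ell_0$.

The $j$-th derivative of $\chi_\ell(y)\langle a_k,y\rangle$ is at most $C\ell^{1-j}$. By (5), $\|\nabla^jV\|\le C\ell^{1-j}$ for $j\le p+1$.

On $\|y\|\le2\ell$ we have $|Z_k|\le\|y\|^2/20$ and $\|\nabla Z_k\|\le\|y\|/10$. Also $\|\nabla\omega\|\le8/\|y\|$ and $\|\nabla^2\omega\|\le C/\|y\|^2$. Therefore
$$|\omega Z_k|\le\|y\|^2/20,\qquad\|\nabla(\omega Z_k)\|\le\|y\|/2,\qquad\|\nabla^2(\omega Z_k)\|\le C.\tag{6}$$
These functions vanish for $\|y\|\ge2\ell$, so (5) bounds the Hessian of $K-H$ by $C$.

As functions of $(t,y)$, the two sums in $H$ have gradient at most $C\sqrt n$ and Hessian at most $C$. Indeed, the first is separable and the terms of the second have disjoint supports. Composing with $z\mapsto t$ gives $\|\nabla^2H\|\le C+C\sqrt n/R\le C$.

(2) We have $F(0)=0$. The two sums in $H$ together have absolute value at most $3\sum_k|t_k|\le3\sqrt n\|z\|$. With (6),
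$$F\ge\frac{\|z\|^2}{2\ell}-3\sqrt n\|z\|+\frac{\|y\|^2}4-2A\|y\|\ge-\frac92\ell n-4A^2\ge-5\ell n .$$

(3) The $y$-gradient of the last sum in $H$ has norm at most $6\cdot\frac2{12}=1$. That of $V$ has norm at most $10A$. By (6), $\|\nabla_yF\|\ge\|y\|/2-10A-1$, so $\|y\|\le20A+3<\ell_0$. Near such a $y$ we have $\omega=0$ and $\chi_\ell=1$, which gives
$$\Big\|y-\sum_kq_ka_k\Big\|\le\frac32.\tag{7}$$
By (5), $\|\nabla_zV\|\le2CA(20A+3)/\ell$. We fix $\ell_0$ so that this is at most $\frac14$. Then $\|\nabla_zH\|\le\frac34$.

The two sums in $H$ together have $t_k$-derivative at most $15$ in absolute value, so their $z$-gradient is at most $75\sqrt n$. Hence $\|z\|\le76\ell\sqrt n<R$, and
$$\langle u_k,\nabla_zH\rangle=\frac{t_k}\ell-3+3\big(1-\theta_k(y)\big)\big(\chi(t_k)+t_k\chi'(t_k)\big).$$
Suppose that $k$ is the first index with $t_k<2\ell$. If $|t_k|\ge2$, the last term vanishes. If $|t_k|<2$, then $q_k=1$, so (7) gives $\theta_k(y)=1$ and the last term again vanishes. In both cases $\langle u_k,\nabla_zH\rangle<-1$, a contradiction. ∎

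**Oracles and scaling.** Value calls have additive $\mathcal N(0,s_F^2)$ noise. In part (a), take $g=\nabla F$ and $v=0$, with known-component noise $\mathcal N(0,s_K^2I_d/d)$. In parts (b)–(d), take $g=\nabla K$ and $v=\nabla V$, and return $g$ exactly. Set
$$\varrho=\frac{4C_0\varepsilon}L,\qquad n=\Big\lfloor\frac T{80C_0\ell}\Big\rfloor,\qquad s_F=\frac{\sigma_F}{4\varepsilon\varrho},\qquad s_K=\frac{\sigma_K}{4\varepsilon}.$$
On $\mathcal G$, the objective $4\varepsilon\varrho F(x/\varrho)$, with both oracles scaled accordingly, satisfies Assumptions 1–2. Its gradient and known component are $L$-Lipschitz, and its gap is at most $20\varepsilon\varrho\ell n\le\Delta$. Its residual constant is zero in (a), and at most $4C_0\varepsilon(\varrho\ell)^{-p}\le M$ in (b)–(d).

We work with the unscaled instance from now on. By Markov's inequality, a feasible algorithm finds $\|\nabla F(\hat x)\|\le\frac12$ with probability at least $\frac34$ on every realization in $\mathcal G$. We also have $m^2s_F^2\ge cS_F$. Since $\kappa\le cT$, the chain length is of order $T$ in (a) and of order $T/\kappa$ in (b)–(d).

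## F The cost of one stage

The *stage-$k$ oracles* are obtained by setting $t_j=0$ for all $j\ge k$ in the definitions. They depend on the directions only through $u_1,\dots,u_{k-1}$, and they do not involve $a_j$ or $Z_j$ for $j>k$. The pair $(a,Z)=(a_k,Z_k)$ enters $K$ and $V$ only through the respective terms
$$\tilde q(z)\,\omega(y)Z(y)\qquad\text{and}\qquad-\tilde q(z)\,\chi_\ell(y)\langle a,y\rangle,\qquad\tilde q=\prod_{j<k}\cos^2\varphi_j=1-\sum_{j<k}q_j .$$
The stage-$(n+1)$ oracles are the true ones.

Consider a list of $n_F$ value queries and $n_K$ known-component queries to the stage-$k$ oracles. Let $Y$ be the set of $y$-parts of value queries with $\tilde q(z)\ne0$. For the four parts of Theorem 3, define the *cost* of the list as
$$\text{(a) }\frac{n_F}{S_F}+\frac{n_K}{S_K},\quad\text{(b) }\frac{\kappa^2n_F}{S_F},\quad\text{(c) }\frac{r^2n_F}{S_F}+\frac{\Lambda(n_K+1)}{r^2},\quad\text{(d) }\frac{r^2n_F}{S_F}+\frac{\Lambda|Y|}{dr^2}+\frac{n_K}d .$$

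**Lemma 7 (One stage).** *There is a constant $c_*>0$ with the following property. Fix the directions and the earlier keys and fields. An adaptive procedure makes a bounded number of stage-$k$ queries and then names $\hat y$. Then*
$$\mathbb P\big(\mathrm{cost}\le c_*\text{ and }\|\hat y-a_k\|\le24\big)\le e^{-m/16}.$$

*Proof.* We do not condition on $\mathcal G$ here.

*Step 1: reduction to a fixed list.* Fix the procedure's random seed. The standardized key $\sqrt m\,a/A$, the process generating $Z$ and the standardized oracle noise form one isonormal process on $\mathbb R^m\oplus\mathcal H\oplus\mathbb R^\nu$, for some $\nu$. Up to known terms, each answer consists of finitely many values of this process, at vectors determined by the earlier answers. By induction on the answers, the conditional law given the transcript is the Gaussian law obtained by treating the realized queries as fixed.

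Consider a list of cost at most $c_*$, and let $\mathcal O$ be the span of the observed vectors. A vector is orthogonal to $\mathcal O$ exactly when shifting the Gaussian data by it changes no answer.

*Step 2: shifts that change no answer.* We construct a subspace $E\subseteq\mathbb R^m$ with $\dim E\ge m/2$ and a linear family of such shifts $\mathsf s_\beta$, $\beta\in E$. Each moves $a$ to $a+\beta$, and for an orthonormal basis $(\beta_i)$ of $E$,
$$\sum_i\|\mathsf s_{\beta_i}\|^2\le3m^2/A^2.\tag{8}$$
The key coordinates contribute at most $m^2/A^2$ to this sum. It suffices to bound the other contributions by $Cm^2\cdot\mathrm{cost}$ and take $c_*$ small.

In (a) and (b), take $E=\mathbb R^m$ and leave $Z$ fixed. A value changes by $-\tilde q\chi_\ell(y)\langle\beta,y\rangle$. The squares of this change sum over the basis to at most $4\ell^2$. Cancelling these changes through the noise coordinates contributes at most $4\ell^2n_F/s_F^2\le Cm^2\ell^2n_F/S_F$.

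In (b), the known-component answers do not change. In (a), each changes by a vector of norm at most $C\|\beta\|$, by (5). If $n_K\ge1$, then $S_K\ge1/c_*\ge2$, so $s_K^2\ge S_K/32$. Cancellation through the noise then contributes at most $Cn_Kmd/s_K^2\le Cm^2n_K/S_K$.

In (c) and (d), let $X$ consist of $0$ and the $y$-parts of the known-component queries, and let $E=X^\perp$. We have $n_K\le c_*\kappa^2$ in (c) and $n_K\le c_*d$ in (d), so $\dim E\ge m/2$. Apply Lemma 5 to $X/r$ and $Y/r$, and shift the process generating $Z$ by $h_\beta/(\eta r)$. This contributes at most
$$\frac{m\Lambda}{c_0^2r^2}\min\{m(n_K+1),\ 8|Y|\}\le Cm^2\cdot\mathrm{cost}.$$
The shift adds $r\phi_\beta(y/r)$ to $Z$. It fixes $Z$ and $\nabla Z$ on $X$, so no known-component answer changes. A value with $\tilde q(z)\neq0$ changes by
$$-\tilde q(z)\,\langle\beta,y\rangle\big(\omega(y)\psi(y/r)+\chi_{\ell_0}(y)\big).$$
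Since $\|y_E\|\psi(y/r)\le r$, the squares of this change sum over the basis to at most $(r+2\ell_0)^2$. Cancellation through the noise contributes at most $Cm^2r^2n_F/S_F$. This proves (8).

*Step 3: the key remains uncertain.* The quadratic form $\beta\mapsto\|\mathsf s_\beta\|^2$ has at most $m/4$ eigenvalues above $12m/A^2$, by (8). So there is a subspace $E'$ with $\dim E'\ge m/4$ on whose unit vectors the form is at most $12m/A^2$.

For unit $\beta\in E'$, the vector representing $\langle\beta,a\rangle$ has inner product $1$ with $\mathsf s_\beta\perp\mathcal O$. By (T3), the conditional variance of $\langle\beta,a\rangle$ is at least $\|\mathsf s_\beta\|^{-2}\ge s_0^2:=A^2/(12m)$.

The projection $W$ of $a-\hat y$ onto $E'$ is thus conditionally Gaussian with covariance $\Sigma\succeq s_0^2I$. Whatever its mean,
$$\mathbb Ee^{-\|W\|^2/(2s_0^2)}\le\det(I+\Sigma/s_0^2)^{-1/2}\le2^{-m/8}.$$
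With $A=400$, Markov's inequality gives
$$\mathbb P(\|W\|\le24)\le e^{3456m/A^2}\,2^{-m/8}\le e^{-m/16}.\tag{9}$$
Averaging over transcripts proves the lemma. ∎

## G Proof of Theorem 3

Let $N=N_F+N_K$. We force the algorithm to stop within its budgets on every input, and regard its output as one more submitted point.

*A simulated run.* Keep a counter $k$, initially $1$. When a point $(z,y)$ is submitted, first raise the counter by one if $k\le n$ and $\|y-a_k\|\le24$. Then answer using the oracles of the current stage. The run *frozen at $j$* is the same simulation with the counter never raised beyond $j$. The two runs submit the same points up to and including the one that raises the counter beyond $j$. Define two failure events.

- $\mathcal B_1$: for some submitted point, with updated counter $k$, there is $j\ge k$ with $|t_j|\ge1$ or $\|y-a_j\|\le24$.
- $\mathcal B_2$: the counter leaves some stage although the queries answered in that stage have cost at most $c_*$.

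*Probability of $\mathcal B_1$.* Fix $j$ and the index of the submitted point. A failure with $|t_j|\ge1$ also occurs in the run frozen at $j$. Given $u_1,\dots,u_{j-1}$, that run is independent of $u_j$, which is uniform on the unit sphere of a space of dimension at least $m-n$. Since $\|\chi_R(z)z\|\le2R$, (T1) bounds the probability by $2e^{-(m-n)/(8R^2)}$.

In a failure with $\|y-a_j\|\le24$, the counter before the update was at most $j-1$, since a counter equal to $j$ would have been raised. The point therefore belongs to the run frozen at $j-1$, which is independent of $a_j$. The computation (9), applied to the prior, bounds the probability by $e^{-m/16}$.

*Probability of $\mathcal B_2$.* Condition on the directions, the earlier keys and fields, and the history up to the moment the counter becomes $k$. These data are independent of $(a_k,Z_k)$ and of the later oracle noise. Apply Lemma 7 to each of the at most $N+1$ prefixes of the continuation frozen at $k$, with $\hat y$ the $y$-part of the next submitted point. This gives $\mathbb P(\mathcal B_2)\le n(N+1)e^{-m/16}$.

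Since $n\le T$ and $R^2\le C\kappa T$, the dimension hypothesis implies
$$\mathbb P(\mathcal G^c\cup\mathcal B_1\cup\mathcal B_2)\le Cn^2e^{-cm}+2n(N+1)\Big(e^{-m/16}+e^{-(m-n)/(8R^2)}\Big)<\frac12 .$$

*Agreement with the true run.* Suppose that $|t_j|<1$ and $\|y-a_j\|>24$ for all $j\ge k$. In a neighbourhood of this point, the terms $j\ge k$ of $H$ vanish and $\varphi_j=\pi/2$ for $j\geq k$. The stage-$k$ functions therefore agree locally with the true ones. Outside $\mathcal B_1$, the simulated and true runs coincide when given the same noise.

*Conclusion.* With positive probability, $\mathcal G$ holds, neither failure occurs, and $\|\nabla F(\hat x)\|\le\frac12$. Lemma 6 then gives $t_n\ge2\ell$ at the output, so the final counter is $n+1$. All $n$ stages were left, each at cost above $c_*$.

The stage counts $n_F$ and $n_K$ sum to at most $N_F$ and $N_K$. A query contributing to $Y$ in stage $k$ has $|t_j|>\ell$ for all $j<k$, because $\tilde q(z)\ne0$, and has $|t_k|<1$. The point itself therefore determines $k$. Hence the sizes $|Y|$ sum to at most $N_D$. Adding the $n$ costs gives (a)–(d), where (c) also uses $n\le T/\kappa$. ∎

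## H Proof of Theorem 4

*Upper bounds.* For (i), ignore the known component and apply Theorem 2 with $g=0$, $p=1$ and $M=L$. This uses at most $CT(S_F+d)\le2CS_FT$ evaluations and $CdT$ deployments.

For (ii), let $C_1\geq1$ be three times the constant of Theorem 2, and choose
$$r^2=\min\Big\{\kappa^2,\ \frac{\kappa N_K}{C_1T},\ \frac{\kappa N_D}{C_1dT}\Big\}.$$
The budget hypotheses give $r\ge1$, and $r^2\ge\kappa^2/(C_1\lambda)$. Since $T\le dT/\kappa$, the counts in Theorem 2 respect $N_K$ and $N_D$. The number of evaluations is at most $C(\lambda S_FT/\kappa^3+d\kappa T)$. The first term dominates because $S_F\ge d\kappa^4$.

*Lower bounds.* In (ii) the budget hypotheses give $\lambda\le\kappa^2$, so both claimed lower bounds are at most $S_FT$. We may therefore assume $N_F\le S_FT$, and (2) then supplies the dimension hypothesis of Theorem 3. Let $c_1\le1$ be the constant in its conclusions. Part (i) follows from (a).

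For (ii), put $\mu=c_1\lambda/(4\log(e\lambda))$. If $\mu\le1$, the claim follows from (b). Otherwise $\lambda>1$, and we take $r=\kappa/\sqrt\mu\in[1,\kappa]$. Then $\Lambda\le\log(e\lambda)$, so
$$\Lambda/r^2\le c_1\lambda/(4\kappa^2).$$
If $\lambda=\kappa T/N_K$, the second term of (c) is at most $c_1T/(2\kappa)$, because $T/\kappa\le N_K$. If $\lambda=d\kappa T/N_D$, the second and third terms of (d) are each at most $c_1T/(4\kappa)$. Only this case uses the last condition in (2). In both cases,
$$N_F\ge\frac{c_1S_FT}{2\kappa r^2}=\frac{c_1^2}8\cdot\frac{S_FT}{\kappa^3}\cdot\frac\lambda{\log(e\lambda)}.\qquad∎$$
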